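# Revisiting the Generalization Bound of the NCA Contrastive Loss: a Short Proof and a Correction

Claude

*Autonomous unpublished manuscript*

## Abstract

Ko et al. (2022) bound the downstream loss of an encoder trained with $M$ positives per anchor. We give a short proof of their bound where it is true, and a correction where it is not. If the hidden constant may depend on $M$ and on the number of classes, their main theorem has a three-line proof. With an absolute constant, we prove it in full for $M=1$ and show that it is false for every $M\ge2$. The argument for $M=1$ also gives a corrected bound for all $M$, including the debiased loss. It compares the supervised and contrastive losses inside one softplus function, and needs no asymptotic loss, tail integration or Jacobian.

## 1. Introduction

Contrastive learning trains an encoder $f$ to place an anchor $x$ near its positives and far from its negatives. Write $h(x,y)=e^{f(x)^\top f(y)}$. Starting from Neighborhood Component Analysis (NCA; Goldberger et al., 2004), Ko et al. (2022) obtained the loss

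$$
\mathcal L_{\rm NCA}(f)=\mathbb E\left[-\log\frac{\sum_{j=1}^M h(x,x_j^+)}{\sum_{j=1}^M h(x,x_j^+)+\sum_{i=1}^N h(x,x_i^-)}\right].
$$

Let $\hat f$ minimize its empirical version over a class $\mathcal F$ on $T$ samples. Their main theorem (Theorem 3.1 there) concerns the downstream $K$-class cross entropy $\mathcal L_{\rm Sup}$. It asserts that if $N\ge K-1$, then with probability at least $1-\delta$, for all $f\in\mathcal F$,

$$
\mathcal L_{\rm Sup}(\hat f)\le \mathcal L_{\rm NCA}(f)+\mathcal O\left(\frac1{\sqrt N}+\frac{\mathcal R_{\mathcal S}(\mathcal F)}{MT}+\log N\sqrt{\frac{\log(1/\delta)}T}\right),
\tag{A}
$$

where $\mathcal R_{\mathcal S}$ is the empirical Rademacher complexity. Their appendix gives a debiased version (Theorem B.4 there), recalled below as (B).

Ko et al. read the factor $1/M$ as a benefit of extra positives. That reading requires a hidden constant independent of $M$, and with such a constant the theorem is false. **We therefore do not prove (A) or (B) with absolute constants for $M\ge2$. We refute those statements and prove a corrected one.**

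Our contributions are the following.

- We prove (A) as printed, for all $M$, with hidden constant $2\sqrt{M(K-1)}$. Any valid constant must depend on both $M$ and $K$.
- We give a short proof of a bound with absolute constants for all $M$. At $M=1$ it contains (A) and (B), and it removes the factor $\log N$.
- We give three counterexamples, one for each place where this bound is weaker than the printed ones when $M\ge2$.

## 2. Related Work

**Latent classes.** We use the model of Saunshi et al. (2019) and Chuang et al. (2020), as does Appendix B of Ko et al. There are $C\ge K\ge2$ equally likely classes with distributions $p_c$. Let $p$ be their mixture and $p_c^-$ the mixture of the classes other than $c$. Encoders take values in the unit sphere of $\mathbb R^d$, so $h\in[e^{-1},e]$.

A task $\mathcal T$ is a uniformly random set of $K$ classes. When $C=K$ there is just one task. Given $\mathcal T$, draw $c\in\mathcal T$ uniformly and $x\sim p_c$. Scores $a_{c'}=a_{c'}(x)$ incur the cross entropy

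$$
\log\Big(1+\sum_{c'\in\mathcal T\setminus\{c\}}e^{a_{c'}-a_c}\Big).
\tag{1}
$$

The loss $\mathcal L_{\rm Sup}(f)$ is the infimum of the expectation of (1) over linear scores $Wf(x)$, averaged over tasks. It is at most the loss of the *mean classifier* $a_{c'}=f(x)^\top\mathbb E_{y\sim p_{c'}}f(y)$. We write $\mathcal L_{\rm NN}(f)$ for the loss of the scores $a_{c'}=\log\mathbb E_{y\sim p_{c'}}h(x,y)$, the population form of NCA's stochastic nearest neighbor rule.

**Estimating the *negative* term.** Fix $\tau^+\in[0,1)$ and let $\tau^-=1-\tau^+$. To form a sample $z$, draw a class $c$ uniformly and then, independently,

$$
x,\ x_1^+,\dots,x_M^+,\ v_1,\dots,v_m\sim p_c,\qquad u_1,\dots,u_n\sim\tau^+p_c+\tau^-p_c^-.
$$

Let $P$, $U$ and $V$ be the averages of $h(x,\cdot)$ over the $x_i^+$, the $u_i$ and the $v_i$, respectively. Put

$$
G=\max\Big\{\frac{U-\tau^+V}{\tau^-},\,e^{-1}\Big\},\qquad
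\eta=\frac1{\tau^-\sqrt n}+\frac{\tau^+}{\tau^-\sqrt m}.
$$

For $\tau^+=1/C$ the $u_i$ have law $p$, and $G$ is the debiased estimator $g_1$ of Chuang et al. For $\tau^+=0$ and $n=N$ we omit the $v_i$. Then $G$ is the plain average $g_0$ used in (A), and $\eta=N^{-1/2}$.

**Using several *positives*.** The appendix version of the theorem of Ko et al. concerns $\mathcal L_{\rm Debiased}(f)=\mathbb E\log(1+NG/P)$ and its empirical minimizer. With the quantifiers of (A), it reads

$$
\mathcal L_{\rm Sup}(\hat f)\le\mathcal L_{\rm Debiased}(f)+\mathcal O\left(\eta+\frac{\lambda\mathcal R_{\mathcal S}(\mathcal F)}T+B\sqrt{\frac{\log(1/\delta)}T}\right),
\tag{B}
$$

where

$$
\lambda=\frac1M\sqrt{\frac{m/n+1}{(\tau^-)^2}+(\tau^+)^2\Big(\frac nm+1\Big)},\qquad B=\log N\Big(\frac1{\tau^-}+\tau^+\Big).
$$

We read (A) and (B) with $N\ge2$ and $\delta\le1/2$, so that the logarithms stay away from zero. The case $M=1$ of (B) is Theorem 5 of Chuang et al., whose proof Ko et al. adapt. We know of no other proof. The difference between summing positives inside and outside the logarithm is discussed by Khosla et al. (2020).

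**Comparing contrastive and supervised losses.** Reaching the mean classifier through Jensen's inequality is the idea of Saunshi et al. The argument closest to our Lemma A.1 is that of Wang et al. (2022). They combine Jensen's inequality with a Monte Carlo estimate for the logarithm of the negative term, for one positive and no clipping. Bao et al. (2022) give a direct comparison for one positive, with offset $\log(K/N)+2\log\cosh1$. That offset does not vanish at $N=K-1$, so it does not yield (A). Li et al. (2026) and Whiteley (2026) show that the bias from $N$ unclipped negatives is $\mathcal O(1/N)$.

**Rademacher complexity.** Let $\mathcal S=(z_1,\dots,z_T)$ be i.i.d. samples, and let $f(z)$ concatenate the features of all points in $z$. Following Saunshi et al.,

$$
\mathcal R_{\mathcal S}(\mathcal F)=\mathbb E_\sigma\sup_{f\in\mathcal F}\sum_{t=1}^T\langle\sigma_t,f(z_t)\rangle,
$$

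where all coordinates of the $\sigma_t$ are independent uniform signs. Like the earlier proofs, ours uses the contraction inequality of Maurer (2016). Controlling a contrastive loss by the largest change in a single score is an idea used by Lei et al. (2023). Throughout, we assume that empirical minimizers exist and that suprema are measurable.

## 3. A Common Form of the Losses and Two Generalization Bounds

Section 3.1 writes both losses as one function. Section 3.2 proves (A) with a constant depending on $K$ and $M$, and Section 3.3 gives the bound with absolute constants.

### 3.1 Bridging from the two losses to one softplus

The softplus $\phi(s)=\log(1+e^s)$ is convex, increasing and $1$-Lipschitz. In particular, with $[r]_+=\max\{r,0\}$,

$$
\phi(s)\le\phi(t)+[s-t]_+.
\tag{2}
$$

For a weight $Q>0$, define

$$
\ell_f(z)=\log(1+QG/P)=\phi(\log Q+\log G-\log P).
\tag{3}
$$

Let $L_Q(f)$ be the expectation of $\ell_f$ and $\widehat L_Q(f)$ its average over $\mathcal S$. Then

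$$
\mathcal L_{\rm NCA}=L_{N/M},\qquad \mathcal L_{\rm Debiased}=L_N.
$$

Thus (A) and (B) weight the negatives differently unless $M=1$.

### 3.2 Constants that depend on $K$ and $M$

**Proposition 3.1.** *For any two encoders $f$ and $f'$,*

$$
\mathcal L_{\rm Sup}(f')\le\mathcal L_{\rm NCA}(f)+2\sqrt{M(K-1)/N}.
$$

*Proof.* Taking $W=0$ gives $\mathcal L_{\rm Sup}(f')\le\log K=\phi(\log(K-1))$. Since $G/P\ge e^{-2}$, we have $\mathcal L_{\rm NCA}(f)\ge\phi(\log(N/M)-2)$. By (2), the difference is at most $[\log y]_+\le2\sqrt y/e$, where $y=e^2M(K-1)/N$. ∎

This proves (A) when $K$ and $M$ are treated as constants. It does not use the training data, so the statement of real interest is the one with absolute constants.

### 3.3 Absolute constants

**Theorem 3.2.** *Let $M\ge1$ and $Q>0$, and let $\hat f$ minimize $\widehat L_Q$ over $\mathcal F$. Put*

$$
\gamma_M=\frac{M-1}{2M},\qquad \Delta=\Big[\log\frac{K-1}Q+\gamma_M\Big]_+,\qquad b=4+\log\frac1{\tau^-}.
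$$

*With probability at least $1-\delta$, for all $f\in\mathcal F$,*

$$
\mathcal L_{\rm Sup}(\hat f)\le L_Q(f)+\Delta+4\eta+\frac{60\,\mathcal R_{\mathcal S}(\mathcal F)}{\tau^-T}+3b\sqrt{\frac{\log(4/\delta)}T}.
\tag{4}
$$

*The same bound holds for $\mathcal L_{\rm NN}(\hat f)$ with $\gamma_M$ replaced by $0$.*

The proof is in Appendix A. Since $1/\tau^-\le M\lambda$ and $b=\mathcal O(B)$, the theorem has these consequences for $N\ge K-1$.

1. **For $M=1$, both (A) and (B) hold as printed**, because $\Delta=0$.
2. For every $M$, (B) holds with $M\lambda$ in place of $\lambda$ and an added term $\gamma_M<1/2$. The added term disappears if $N\ge\sqrt e\,(K-1)$, or if $\mathcal L_{\rm NN}$ replaces $\mathcal L_{\rm Sup}$.
3. For every $M$, (A) holds without the factor $1/M$ and with an added term $\log M+\gamma_M$.

Table 1 shows where the proof is shorter. The general tools (the Rademacher bound, contraction and Hoeffding's bounds) are the same in both proofs.

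*Table 1. The steps specific to the contrastive loss.*

| Step | Chuang et al.; Ko et al. | This paper |
|---|---|---|
| Finitely many negatives | Asymptotic loss, two tail bounds, integration of the tails | One standard deviation, (7) |
| Supervised loss | Chain of comparisons through the asymptotic loss | Two values of $\phi$, (5) and (6) |
| Lipschitz constant | Change of variables, Jacobian, Frobenius norm, separate bound for the outer function | An average moves no more than its terms |

## 4. Counterexamples

We examine in turn the term $\log M$, the term $\gamma_M$ and the missing factor $1/M$. Fix $\delta=1/2$ throughout.

### 4.1 The effect of the weight $Q$

Let $\mathcal F$ consist of one constant encoder. Then $\mathcal R_{\mathcal S}(\mathcal F)=0$, $\mathcal L_{\rm Sup}=\log K$ and $\mathcal L_{\rm NCA}=\log(1+N/M)$, however positives and negatives are sampled. Letting $T\to\infty$ in (A) would give

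$$
\log K-\log(1+N/M)\le\mathcal O(N^{-1/2}).
$$

For fixed $M\ge2$ and $N=K-1\to\infty$, the left side tends to $\log M$. For fixed $K$ and $M=N^2\to\infty$, it tends to $\log K$. So (A) fails with an absolute constant for every $M\ge2$, and any valid constant depends on both $K$ and $M$.

### 4.2 The effect of $M$ on linear classifiers

Changing the weight to $Q=N$, as in (B), does not repair the statement.

**Proposition 4.1.** *Let $C=K$, let $p_c$ be uniform on the signed basis vectors $\pm\mathbf e_c\in\mathbb R^K$, and let $f(x)=x$. Then*

$$
\mathcal L_{\rm Sup}(f)-L_Q(f)\ge\log\frac K{Q+\cosh1}+\frac{M-1}M\log\cosh1-2\eta.
$$

The proof is in Appendix B. For $M\ge2$, $K\ge3$ and $Q=N=K-1$, the right side exceeds $0.05-2\eta$. Taking $\mathcal F=\{f\}$ and $n,m,T\to\infty$ refutes (B), even if its constant depends on $K$ and $M$. Letting $K\to\infty$ as well shows that the factor $1/2$ in $\gamma_M$ cannot be lowered below $\log\cosh1\approx0.434$, for any $M\ge2$.

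The step that fails in Ko et al. is the first use of Jensen's inequality in their Lemma B.3. For $M\ge2$, the loss is not convex in the vector of positive scores.

### 4.3 The effect of $M$ on $\lambda$

**Proposition 4.2.** *Bound (4) becomes false if its Rademacher term is multiplied by any $\lambda_M$ with $\lambda_M\to0$ as $M\to\infty$. This remains so for $\Delta=0$, $n=m$ and any choice of absolute constants.*

The proof is in Appendix B. In Ko et al., the factor $1/M$ comes from dividing by the sum of the $M$ positive terms. The clipping level $e^{-1}$ must be divided by the same sum. Doing so multiplies the Lipschitz constant of the outer function by a factor of order $M$, which cancels the gain.

## 5. Conclusion

Writing the contrastive loss as a softplus reduces its comparison with the supervised loss to estimates of $\mathbb E\log G$ and $\mathbb E\log P$. This gives a short proof of the bound of Ko et al. for one positive, and a corrected bound for any number. The corrections concern only their generalization theorem and do not bear on their experiments.

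## Appendix A. Proof of the Generalization Bound

Theorem 3.2 follows by applying Lemma A.1 to $\hat f$ and then using Lemma A.2.

### A.1 Bridging the supervised and contrastive losses

**Lemma A.1.** *Every encoder satisfies $\mathcal L_{\rm Sup}(f)\le L_Q(f)+\Delta+4\eta$. The same holds for $\mathcal L_{\rm NN}(f)$ with $\gamma_M$ replaced by $0$.*

*Proof.* Condition on the anchor $x$ and its class $c$. Let $a_{c'}$ be the scores of the mean classifier, and let $g=\mathbb E_{y\sim p_c^-}h(x,y)$. By Jensen's inequality, $e^{a_{c'}}\le\mathbb E_{y\sim p_{c'}}h(x,y)$. The set $\mathcal T\setminus\{c\}$ is a uniform $(K-1)$-subset of the other classes. So, by concavity of the logarithm, the expectation of (1) is at most

$$
\log\big(1+(K-1)g\,e^{-a_c}\big)=\phi\big(\log(K-1)+\log g-a_c\big).
\tag{5}
$$

By convexity of $\phi$,

$$
\mathbb E\,\ell_f\ge\phi\big(\log Q+\mathbb E\log G-\mathbb E\log P\big).
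\tag{6}
$$

It remains to compare the two arguments of $\phi$.

*Negatives.* The variable $\widetilde G=(U-\tau^+V)/\tau^-$ has mean $g\ge e^{-1}$, so clipping gives $|G-g|\le|\widetilde G-g|$. A variable in $[e^{-1},e]$ has standard deviation at most $\sinh1$, so that of $\widetilde G$ is at most $\eta\sinh1$. The logarithm is $e$-Lipschitz on $[e^{-1},\infty)$, hence

$$
\log g-\mathbb E\log G\le e\,\mathbb E|G-g|\le e\,\eta\sinh1\le4\eta.
\tag{7}
$$

*Positives.* The scores $s_i=f(x)^\top f(x_i^+)\in[-1,1]$ are i.i.d. with mean $a_c$. Let $\bar s$ be their average. Then $s_1-\bar s=\sum_iw_i(s_i-a_c)$, where $w_i=\mathbf 1_{i=1}-1/M$ and $\sum_iw_i^2=2\gamma_M$. Hoeffding's lemma gives $\mathbb Ee^{w(s_i-a_c)}\le e^{w^2/2}$ for every real $w$. By concavity and symmetry,

$$
\mathbb E\log P-a_c=\mathbb E\log\Big(\frac1M\sum_ie^{s_i-\bar s}\Big)\le\log\mathbb E\,e^{s_1-\bar s}\le\gamma_M.
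\tag{8}
$$

By (2), (7) and (8), the quantity (5) is at most $\mathbb E\,\ell_f+\Delta+4\eta$. Now average over $(c,x)$.

For the nearest neighbor scores, $e^{a_{c'}}=\mathbb E_{y\sim p_{c'}}h(x,y)$, so (5) still applies. In place of (8), use $\mathbb E\log P\le\log\mathbb EP=a_c$. ∎

*Remark.* One may also read (A) with negatives drawn from $p$ and no debiasing. Then (7) holds with $\mathbb EU\ge\frac{K-1}Kg$ in place of $g$, so Theorem 3.2 holds with $K$ in place of $K-1$ in $\Delta$. For $M=1$ and $N\ge K-1$ this gives $\Delta\le1/N$, and (A) again holds as printed.

### A.2 Bridging the empirical and population losses

We use two general facts. In both, the $\epsilon_t$ are independent uniform signs.

**Rademacher bound** (Bartlett and Mendelson, 2002; in this form, Theorem 1 of Maurer, 2016). Suppose the functions in a class $\mathcal H$ take values in a common interval of length $b$, and $z_1,\dots,z_T$ are i.i.d. With probability at least $1-\delta/2$, all $\ell\in\mathcal H$ satisfy

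$$
\mathbb E\,\ell\le\frac1T\sum_t\ell(z_t)+\frac2T\,\mathbb E_\epsilon\sup_{\ell'\in\mathcal H}\sum_t\epsilon_t\ell'(z_t)+3b\sqrt{\frac{\log(4/\delta)}{2T}}.
$$

**Contraction** (Maurer, 2016, Theorem 3). If $|\psi_t(f)-\psi_t(f')|\le\Lambda\|f(z_t)-f'(z_t)\|_2$ for all $t$ and all $f,f'\in\mathcal F$, then

$$
\mathbb E_\epsilon\sup_{f\in\mathcal F}\sum_t\epsilon_t\psi_t(f)\le\sqrt2\,\Lambda\,\mathcal R_{\mathcal S}(\mathcal F).
$$

Maurer states this for countable classes. That suffices, since the restrictions of $\mathcal F$ to $\mathcal S$ have a countable dense subset.

**Lemma A.2.** *With probability at least $1-\delta$,*

$$
L_Q(\hat f)\le\inf_{f\in\mathcal F}L_Q(f)+\frac{60\,\mathcal R_{\mathcal S}(\mathcal F)}{\tau^-T}+3b\sqrt{\frac{\log(4/\delta)}T}.
$$

*Proof.* We have $P\in[e^{-1},e]$ and $G\in[e^{-1},e/\tau^-]$. By (3), all losses lie in one interval of length $b$.

Let $D=\|f(z)-f'(z)\|_2$. Replacing $f$ by $f'$ moves each inner product by at most $\sqrt2D$. It therefore moves each value of $h$, and each of the averages $P,U,V$, by at most $\sqrt2eD$. By (3),

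$$
|\ell_f(z)-\ell_{f'}(z)|\le e\Big(1+\frac{1+\tau^+}{\tau^-}\Big)\sqrt2\,eD=\frac{2\sqrt2\,e^2}{\tau^-}D.
$$

Put $r=b\sqrt{\log(4/\delta)/(2T)}$. The two facts give, with probability at least $1-\delta/2$,

$$
L_Q(\hat f)\le\widehat L_Q(\hat f)+\frac{8e^2\,\mathcal R_{\mathcal S}(\mathcal F)}{\tau^-T}+3r.
$$

For each fixed $f\in\mathcal F$ we have $\widehat L_Q(\hat f)\le\widehat L_Q(f)$, so Hoeffding's inequality gives

$$
\Pr\big[\widehat L_Q(\hat f)>L_Q(f)+r\big]\le e^{-2Tr^2/b^2}\le\delta/2.
$$

These events increase as $L_Q(f)$ decreases to its infimum, so the same estimate holds with $\inf_fL_Q(f)$. A union bound finishes the proof, since $8e^2<60$ and $4/\sqrt2<3$. ∎

## Appendix B. Verification of the Counterexamples

*Proof of Proposition 4.1.* Every class has mean zero, and (1) is convex in the scores. So $W=0$ is optimal and $\mathcal L_{\rm Sup}(f)=\log K$.

The positive scores $s_i$ are independent uniform signs. Hence $P=\cosh1+\bar s\sinh1$ and $\mathbb E\bar s^2=1/M$. Pairing $\bar s$ with $-\bar s$ and using concavity,

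$$
\mathbb E\log P=\tfrac12\,\mathbb E\log\big((1-\bar s^2)\cosh^21+\bar s^2\big)\ge\Big(1-\frac1M\Big)\log\cosh1.
$$

Different classes are orthogonal, so $g=1$. As in (7), $\mathbb EG\le1+\eta\sinh1\le1+2\eta$. Therefore

$$
\mathbb E\log(P+QG)\le\log\big(\cosh1+Q(1+2\eta)\big)\le\log(Q+\cosh1)+2\eta.
$$

The claim follows from $L_Q(f)=\mathbb E\log(P+QG)-\mathbb E\log P$. ∎

*Proof of Proposition 4.2.* Take $C=K=2$, $Q=N=2$, $\tau^+=1/2$, $d=1$, and $n=m$ odd. Then $\Delta=0$ for every $M$. For $c=\pm1$, let $p_c$ be uniform on $\{c\}\times[0,1]$. Let $\mathcal F$ consist of the label map $f_*(c,t)=c$ and all maps $f_A=1-2\cdot\mathbf 1_A$ with $|A|\le nT$.

Almost surely all sampled points are distinct. If $A$ is the set of all sampled $u_i$, then $f_A$ has $P=e$ and $G=e^{-1}$ on every sample, which gives the least possible loss. The map $f_*$ has $G>e^{-1}$ on any sample where most of the $u_i$ share the anchor's class, an event of probability $1/2$. So with probability $1-2^{-T}$, $f_*$ is not a minimizer. In that case every minimizer is constant almost everywhere, and $\mathcal L_{\rm Sup}(\hat f)=\log2$.

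The loss $L_2(f_*)$ does not depend on $M$, and it tends to $\log(1+2e^{-2})<0.24$ as $n\to\infty$. For large $n$, the gap $\mathcal L_{\rm Sup}(\hat f)-L_2(f_*)$ thus exceeds $0.4$.

Subtracting the constant map $1$ from every member of $\mathcal F$ leaves $\mathcal R_{\mathcal S}$ unchanged. Each $f_A-1$ has at most $nT$ nonzero entries, and all entries of $f_A-1$ and $f_*-1$ have size at most $2$. Hence

$$
\mathcal R_{\mathcal S}(\mathcal F)\le2nT+2\sqrt{T(1+M+2n)}.
$$

First choose $n$ so that $\eta$ is small. Next choose $M$ so that $\lambda_M(2n+1)$ is small. Finally choose $T$ so that $\mathcal R_{\mathcal S}(\mathcal F)/T\le2n+1$ and the confidence term is small. The error terms then sum to less than $0.4$, and the bound fails with probability at least $1-2^{-T}>\delta$. ∎
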